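# A critical moment for the $\mathcal W_2$-convergence rate of the empirical measure of a confluent diffusion in dimensions 2, 3 and 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary diffusions on $\mathbb R^d$, $d\in\{2,3,4\}$, with Lipschitz and strongly confluent coefficients, whose invariant distribution has a moment of order $2+a$. Over this class, heavy tails rule out any convergence exponent larger than $\frac{a}{2(a+2)}$ for the empirical measure in the distance $\mathcal W_2$. We show that this exponent is the optimal one, in mean square and almost surely, if and only if $a\le \frac{8}{d-1}$. The threshold is the same under uniform ellipticity. Above it, the optimal exponent without ellipticity lies between $\frac2{d+3}$ and $\frac{3a}{(d+5)a+4}$, so it stays away from $\frac12$ however large $a$ is. In dimension 3, no exponent above $\frac37$ holds even for bounded, possibly degenerate, diffusion coefficients.

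## 1 Introduction

This note examines how far the rates of Chassagneux and Pagès [5] for the empirical measure of an ergodic diffusion can be improved in low dimension. For a reversible elliptic diffusion on a closed manifold of dimension $d\le4$, the $\mathcal W_2$-rate is $t^{-1/2}$, up to a logarithm when $d=4$, see [14]. One might therefore expect that on $\mathbb R^d$, for $d\le 4$ and at least in the elliptic case, only the tails of the invariant distribution slow the convergence down. We show that this holds up to a critical moment and fails beyond it.

Let $W$ be a Brownian motion of any finite dimension, and consider the $\mathbb R^d$-valued SDE
$$dX_t=B(X_t)\,dt+\Sigma(X_t)\,dW_t, \tag{1.1}$$
with generator $\mathcal L$ and semigroup $(P_t)$. As in [5], we assume that for some $L,\alpha>0$ and all $x,y$,
$$(H_L):\quad |B(x)-B(y)|+\|\Sigma(x)-\Sigma(y)\|_F\le L|x-y|,$$
$$(H_C):\quad 2(B(x)-B(y)\,|\,x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2 .$$
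There is then a unique invariant distribution $\mu$. It satisfies
$$(H_a):\quad \int|x|^{2+a}\mu(dx)<\infty$$
for some $a>0$, and for every $a$ when $\Sigma$ is bounded [5]. We take $X_0\sim\mu$ and set $\nu_t=\frac1t\int_0^t\delta_{X_s}ds$. Our first result requires no ellipticity.

**Theorem 1.1.** *Let $d\in\{2,3,4\}$ and assume $(H_L)$, $(H_C)$ and $(H_a)$. Set*
$$\zeta=\min\Big\{\frac a{2(a+2)},\ \frac2{d+3}\Big\}.$$
*Then $(\mathbb E\,\mathcal W_2^2(\nu_t,\mu))^{1/2}=O(t^{-\zeta}\log^{3/2}t)$, and $\mathcal W_2(\nu_t,\mu)=O(t^{-\zeta}\log^3t)$ a.s.*

We say that the convergence is *no faster than* $t^{-\zeta}$ if
$$\liminf_{t\to\infty}\mathbb P\big(\mathcal W_2(\nu_t,\mu)\ge t^{-\zeta}\big)>0 .$$
This excludes the rate $o(t^{-\zeta})$, both in mean square and almost surely.

**Theorem 1.2.** *Let $d\in\{2,3,4\}$, $a>0$ and $\eta>0$.*

*i) There are coefficients satisfying $(H_L)$, $(H_C)$ and $(H_a)$ for which the convergence is no faster than $t^{-\zeta_0-\eta}$, where*
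$$\zeta_0=\min\Big\{\frac a{2(a+2)},\ \frac{3a}{(d+5)a+4}\Big\}.$$

*ii) There are such coefficients, with $\Sigma$ uniformly elliptic, for which the convergence is no faster than $t^{-\zeta_1-\eta}$, where*
$$\zeta_1=\min\Big\{\frac a{2(a+2)},\ \frac{a(a+6)}{2(a^2+(d+7)a+4)}\Big\}.$$

In each of the three minima above, the second term is strictly smaller than the first exactly when $a>\frac8{d-1}$. This gives a sharp threshold.

**Corollary 1.3.** *For $d\in\{2,3,4\}$, let $\zeta^*(d,a)$ be the supremum of the exponents that are valid for every diffusion satisfying $(H_L)$, $(H_C)$ and $(H_a)$. Then*
$$\zeta^*(d,a)=\frac a{2(a+2)}\quad\Longleftrightarrow\quad a\le\frac8{d-1}.$$
*This holds for mean square and for almost sure rates, and also within the uniformly elliptic class.*

For the class without ellipticity, the values are as follows.

| $d$ | critical moment $2+\frac 8{d-1}$ | bounds on $\lim_{a\to\infty}\zeta^*(d,a)$ |
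|---|---|---|
| 2 | $10$ | $[2/5,\ 3/7]$ |
| 3 | $6$ | $[1/3,\ 3/8]$ |
| 4 | $14/3$ | $[2/7,\ 1/3]$ |

When $\Sigma$ is bounded, Theorem 1.1 gives the exponent $\frac2{d+3}$. The rate $t^{-1/2}$ can fail in that case too.

**Theorem 1.4.** *Let $d=3$ and $\eta>0$. There are coefficients satisfying $(H_L)$ and $(H_C)$, with $\Sigma$ bounded (and degenerate), for which the convergence is no faster than $t^{-3/7-\eta}$.*

**Remark 1.5.** We do not determine the exact exponent above the threshold, or for bounded $\Sigma$. Each example is a single SDE, independent of $t$, whose constants $L$ and $\alpha$ depend on the parameters of the theorem. The examples use the fact that only Lipschitz regularity is required.

The mean square exponents in [5] are $\frac a{2(2(d+2)+a(d+3))}$ in general and $\frac a{2(d+2)(a+2)}$ under uniform ellipticity. Below the threshold, the latter can thus be multiplied by exactly $d+2$. The almost sure rates in [5] require ellipticity.

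These rates have since been improved. Schilling, Wang, Wu and Zhu [12, Theorem 1.1] assume only $\mathcal W_1$-contractivity and a moment, and obtain an exponent below $\frac15$. Under a spectral gap or a decay of variances, [12, Theorem 1.3] and Pagès and Panloup [10, Proposition 2.4] reach the exponent $\min\{\frac14,\frac1d,\frac a{2(a+2)}\}$ of Fournier and Guillin [7]. These bounds stop at $\frac14$, which Theorem 1.1 exceeds as soon as $a>2$. Wang [13] obtains faster rates from heat kernel bounds for a symmetric diffusion attached to $\mu$, which we do not assume. We know of no earlier lower bound of the type given in Theorems 1.2 and 1.4.

The upper bound uses the dyadic method of [6, 7] at small scales and the $H^{-1}$ estimate of [9, 11] at large scales. A similar splitting is used for random matching in [8]. The lower bounds start from the known fact that a gap in the support slows down $\mathcal W_2$-convergence, see [2, 7]. We show that a confluent diffusion can open nearly empty gaps between many thin tubes, in the manner of the classical "rooms and passages" domains. The masses that $\nu_t$ gives to the tubes fluctuate, and correcting them requires either crossing a gap or a long detour.

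Section 2 gathers preliminary estimates and Section 3 proves Theorem 1.1. Section 4 gives a general lower bound, which is applied in Section 5 to prove Theorem 1.2 and in Section 6 to prove Theorem 1.4. Two technical lemmas are proved in the appendix.

**Notations.**

- $X^x$ is the solution of (1.1) started at $x$.
- $\mu_S=\mu(\cdot\cap S)/\mu(S)$.
- $c,C$ are positive constants that may depend on the coefficients and on $a$, and may change from line to line.
- Uniform ellipticity means $\Sigma\Sigma^\top\ge cI_d$.

## 2 Preliminary results

By $(H_C)$ and Itô's formula,
$$\|X^x_t-X^y_t\|_2\le e^{-\alpha t/2}|x-y|. \tag{2.1}$$
We use the joint convexity of $\mathcal W_2^2$ and two transport inequalities.

First, if $\rho,\rho'$ are probability measures on a half-open cube of side $\ell$, then by [7, Lemma 5]
$$\mathcal W_2^2(\rho,\rho')\le C\ell^2\sum_{k\ge1}4^{-k}\sum_{Q}|\rho(Q)-\rho'(Q)|, \tag{2.2}$$
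where $Q$ runs over the dyadic subcubes of generation $k$.

Second, for $\rho\in\mathcal P_2(\mathbb R^d)$ (see [9, 11]),
$$|\rho(f)-\mu(f)|\le A\|\nabla f\|_{L^2(\mu)}\ \ \forall f\in C_c^\infty\quad\Longrightarrow\quad\mathcal W_2(\rho,\mu)\le2A. \tag{2.3}$$
This needs no regularity of $\mu$. Indeed $\rho-\mu=-\operatorname{div}(v\mu)$ with $\|v\|_{L^2(\mu)}\le A$. The path $\mu_s=(1-s)\mu+s\rho$ solves the continuity equation with velocity $v\,d\mu/d\mu_s$, whose $L^2(\mu_s)$-norm is at most $A(1-s)^{-1/2}$. Then [1, Theorem 8.3.1] applies.

The drift is continuous and strongly monotone, so it has a unique zero. In Sections 2 and 3 we take this zero as the origin. Put
$$\tau(A)=\sup_x\mathbb E\int_0^1\mathbf 1_A(X^x_s)\,ds .$$
The next two lemmas hold under $(H_L)$ and $(H_C)$, and are proved in the appendix.

**Lemma 2.1.** *If $A$ is a closed ball with centre $z\ne0$ and radius $\varepsilon$, then $\tau(A)\le C\varepsilon/|z|$.*

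**Lemma 2.2.** *Let $\Phi\ge0$ be of class $C^2$, with $\mathcal L\Phi\le-c\Phi+\phi$ for some $c>0$ and some bounded $\phi\ge0$. Then $\mu(\Phi)\le\mu(\phi)/c$.*

For bounded $\Sigma$, a classical semigroup argument deduces a Poincaré inequality from (2.1), see e.g. [4]. We localise it according to the past of the trajectory.

**Lemma 2.3.** *Assume $(H_L)$, $(H_C)$ and $(H_a)$. There are increasing Borel sets $A_j\subset\{|x|<2^j\}$, $j\ge0$, such that $\mu(A_j^c)\le C2^{-j(a+2)}$ and*
$$\int_{A_j}(f-\mu(f))^2d\mu\le C4^j\mu(|\nabla f|^2),\qquad f\in C_c^\infty .$$

**Proof.** Step 1 (*Finite horizon*). Suppose first that $B$ and $\Sigma$ have been mollified, which preserves $(H_L)$ and $(H_C)$ by Jensen's inequality. By (2.1), $|\nabla P_sf|^2\le e^{-\alpha s}P_s|\nabla f|^2$. Moreover
$$f(X_T^x)-P_Tf(x)=\int_0^T\nabla P_{T-s}f(X^x_s)\,\Sigma(X^x_s)\,dW_s .$$
Let $K_T=\sup_{s\le T}e^{-\alpha(T-s)/4}(1+|X^x_s|)$. On $\{K_T<R\}$, the integral is unchanged if its integrand is multiplied by $\mathbf 1\{1+|X_s^x|\le Re^{\alpha(T-s)/4}\}$. Itô's isometry gives
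$$\mathbb E\big[(f(X^x_T)-P_Tf(x))^2\mathbf 1_{\{K_T<R\}}\big]\le CR^2P_T|\nabla f|^2(x)\int_0^Te^{-\alpha(T-s)/2}ds .$$
By stability of solutions and Fatou's lemma, this also holds for the original coefficients.

Step 2 (*Stationary regime*). Extend $X$ to a stationary process on $\mathbb R$, and let $K=\sup_{s\le0}e^{\alpha s/4}(1+|X_s|)$. Integrate the last bound against $\mu$, shift time by $T$ and let $T\to\infty$. We obtain
$$\mathbb E\big[(f(X_0)-\mu(f))^2\mathbf 1_{\{K<R\}}\big]\le CR^2\mu(|\nabla f|^2).$$
By $(H_L)$ and $(H_a)$, $\sup_{s\in[0,1]}|X_s|\in L^{2+a}$. Hence $K\in L^{2+a}$. The sets
$$A_j=\{x:\ |x|<2^j,\ \mathbb P(K<2^j\mid X_0=x)\ge\tfrac12\}$$
satisfy $\mu(A_j^c)\le3\,\mathbb P(K\ge2^j)$, and have the required properties. $\square$

## 3 $L^2$ and $a.s.$ convergence rates

We work under the assumptions of Theorem 1.1, and first treat independent pieces of trajectory.

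**Proposition 3.1.** *Let $\bar\nu_n$ be the average of $n$ independent copies of $\nu_1$. Then $\mathbb E\,\mathcal W_2^2(\bar\nu_n,\mu)=O(n^{-2\zeta}\log^2n)$.*

**Proof.** Step 1 (*Variances*). By the Markov property, every Borel set $S$ satisfies
$$\operatorname{Var}\bar\nu_n(S)\le\tfrac1n\mathbb E\,\nu_1(S)^2\le\tfrac2n\,\mu(S)\tau(S).$$
Let $\mathcal Q_{j,k}$ be the partition of $(-2^j,2^j]^d$ into $2^{kd}$ equal cubes. Since $d\ge2$ and $\tau\le1$, Lemma 2.1 gives $\sum_{Q\in\mathcal Q_{j,k}}\tau(Q)\le C2^{k(d-1)}$.

Put $D_j=A_j\setminus A_{j-1}$, with $A_{-1}=\emptyset$. We omit $\mu$-null sets from the sums below, since they are a.s. $\bar\nu_n$-null. Then
$$\chi_{j,k}^2:=\sum_{Q\in\mathcal Q_{j,k}}\frac{\big((\bar\nu_n-\mu)(Q\cap D_j)\big)^2}{\mu(Q\cap D_j)}\qquad\text{satisfies}\qquad\mathbb E\chi_{j,k}^2\le\frac{C2^{k(d-1)}}n. \tag{3.1}$$

Step 2 (*Decomposition*). Let $J$ be the largest integer with $2^{J(a+2)}\le n$. For $0\le j\le J$, let $k_j$ be the largest integer with $2^{k_j(d+3)}\le n2^{-j(a+2)}$, and put
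$$e_j=2^{-ja}\big(n2^{-j(a+2)}\big)^{-4/(d+3)} .$$
This sequence is monotone, so $e_j\le\max(e_0,e_J)\le Cn^{-2\zeta}$.

Let $A=A_J$ and $\theta=\mu(A^c)$, which is at most $\frac12$ for large $n$. By Lemma 2.3 and Hölder's inequality,
$$\int_{A^c}(|x|^2+4^J)\,d\mu\le C2^{-Ja}\le Cn^{-2\zeta}. \tag{3.2}$$
The sets $S=Q\cap D_j$, with $j\le J$ and $Q\in\mathcal Q_{j,k_j}$, form a partition of $A$. We go from $\bar\nu_n$ to $\mu$ through the probability measures
$$\nu'=\sum_S\bar\nu_n(S)\mu_S+\bar\nu_n(A^c)\mu_A,\qquad\nu''=(1-\theta)\nu'+\mathbf 1_{A^c}\mu .$$

Step 3 (*Small scales and tails*). Use convexity, (2.2) in each $S$, and the Cauchy–Schwarz inequality. This gives
$$\mathcal W_2^2(\bar\nu_n,\nu')\le C\sum_{j\le J}\sum_{k>k_j}4^{j-k}\mu(D_j)^{1/2}\chi_{j,k}+2\int_{A^c}(|x|^2+4^J)\,d\bar\nu_n .$$
Here $\mu(D_j)\le C2^{-j(a+2)}$. Since $d\le4$, the bounds given by (3.1) form a convergent geometric series in $k$, whose sum is at most $Ce_j$. Hence $\mathbb E\,\mathcal W_2^2(\bar\nu_n,\nu')\le CJn^{-2\zeta}$. By convexity and (3.2), we also have $\mathcal W_2^2(\nu',\nu'')\le Cn^{-2\zeta}$.

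Step 4 (*Large scales*). We have
$$\nu''-\mu=(1-\theta)\Big(\sum_S(\bar\nu_n-\mu)(S)\,\mu_S+(\bar\nu_n(A^c)-\theta)\,\mu_A\Big).$$
Test this identity against $f-\mu(f)$. The Cauchy–Schwarz inequality on each $D_j$, Lemma 2.3 and (2.3) give
$$\mathcal W_2(\nu'',\mu)\le C\sum_{j\le J}2^j\chi_{j,k_j}+C2^J|\bar\nu_n(A^c)-\theta| .$$
By (3.1), $4^j\,\mathbb E\chi^2_{j,k_j}\le Ce_j$. The last term has second moment at most $C4^J\theta$. Thus $\|\mathcal W_2(\nu'',\mu)\|_2\le CJn^{-\zeta}$. $\square$

**Proof of Theorem 1.1.** By convexity,
$$\mathcal W_2^2(\nu_t,\mu)\le\mathcal W_2^2(\nu_{\lfloor t\rfloor},\mu)+\frac Ct\Big(1+\sup_{\lfloor t\rfloor\le s\le\lfloor t\rfloor+1}|X_s|^2\Big).$$
The last term has mean $O(1/t)$, and it is a.s. $O(t^{-a/(a+2)})$ by the Borel–Cantelli lemma. It remains to treat integers $n\in[2^l,2^{l+1}]$, for which we use a standard blocking argument.

Let $b=1+\lceil l/\alpha\rceil$, and regard the stationary solution as started at time $-b$. For $i\ge0$, let $X^{(i)}$ solve (1.1) on $[i+1-b,i+1]$, with the same Brownian motion, from a new independent $\mu$-distributed point. Put $\xi_i=\int_i^{i+1}\delta_{X_s^{(i)}}ds$. Within each residue class modulo $b$, the $\xi_i$ are independent copies of $\nu_1$. By (2.1),
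$$\mathcal W_2^2\Big(\nu_n,\frac1n\sum_{i<n}\xi_i\Big)\le E_l:=2^{-l}\sum_{i<2^{l+1}}\int_i^{i+1}|X_s-X_s^{(i)}|^2ds,\qquad\mathbb E E_l\le C2^{-l}.$$
The measure $\frac1n\sum_{i<n}\xi_i$ is a convex combination of $b$ class averages, each with at least $\lfloor2^l/b\rfloor$ terms. Proposition 3.1 gives $\mathbb E\,\mathcal W_2^2(\nu_n,\mu)\le C2^{-2\zeta l}l^3$.

By convexity and exchangeability, $(\mathcal W_2^2(\bar\nu_n,\mu))_n$ is a reversed submartingale. Applying Doob's inequality in each of the $b$ classes yields
$$\mathbb P\Big(\max_{2^l\le n\le2^{l+1}}\mathcal W_2^2(\nu_n,\mu)>2^{-2\zeta l}l^6\Big)\le Cl^{-2}.$$
The Borel–Cantelli lemma concludes the proof. $\square$

## 4 Lower bounds from coboundaries

Coboundaries give upper bounds in [5]. We use them in the opposite direction, because they are centred under $\mu$ and their fluctuations are explicit martingales. In the next statement, $G$ plays the role of the gaps.

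**Proposition 4.1.** *Assume $(H_L)$ and $(H_C)$, and fix $K\ge1$. There are $c_0,C_0,t_0>0$ such that the following holds for $t\ge t_0$. Let $\varphi_1,\dots,\varphi_N\in C_c^\infty$ have disjoint supports, and put $f_i=\mathcal L\varphi_i$ and $\Gamma_i=|\Sigma^\top\nabla\varphi_i|^2$. Let $G,H$ be Borel sets and let $m_*,\delta,D>0$. Suppose that:*

*(a) $|\varphi_i|,|f_i|,\Gamma_i\le K$, $[\Gamma_i]_{\rm Lip}\le t^K$, and $\mu(\Gamma_i)\ge m_*\ge t^{-1}\log t$;*

*(b) $\sum_i|f_i(x)-f_i(x')|\le\mathbf 1_H(x)\,|x-x'|/D$ whenever $x\notin G$ and $|x-x'|\le\delta$;*

*(c) $\Delta:=N\sqrt{m_*/t}\ge C_0\,\mu(G)$.*

*Then, with probability at least $c_0$,*
$$\mathcal W_2^2(\nu_t,\mu)\ge c_0\min\{\delta^2\Delta,\ D^2\Delta^2/\mu(H)\}.$$

**Proof.** Step 1 (*Fluctuations*). Let $M_i=\int_0^t\nabla\varphi_i(X_s)\Sigma(X_s)dW_s$ and $m_i=\mu(\Gamma_i)$, so that $\mathbb EM_i^2=tm_i$. By (a) and (2.1),
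$$\operatorname{Cov}(\Gamma_i(X_0),\Gamma_i(X_s))\le\min\{Km_i,\ Ct^Ke^{-\alpha s/2}\}.$$
The Burkholder–Davis–Gundy inequality then gives
$$\mathbb EM_i^4\le C\,\mathbb E\Big(\int_0^t\Gamma_i(X_s)ds\Big)^2\le C\big((tm_i)^2+tm_i\log t\big)\le C(tm_i)^2 .$$
By Hölder's inequality, $\mathbb E|M_i|\ge c\sqrt{tm_i}$. Therefore $\|\sum_i|M_i|\|_2\le C\,\mathbb E\sum_i|M_i|$. By the Paley–Zygmund inequality, $\sum_i|M_i|\ge ct\Delta$ with probability at least $c$.

Now $\mu(f_i)=0$ and $t\nu_t(f_i)=\varphi_i(X_t)-\varphi_i(X_0)-M_i$. The boundary terms add up to at most $2K$, whereas $t\Delta\ge\sqrt{\log t}$. On the same event, for large $t$,
$$\sum_i|\nu_t(f_i)-\mu(f_i)|\ge c\Delta .$$

Step 2 (*Transport*). By (b), for all $x,x'$,
$$\sum_i|f_i(x)-f_i(x')|\le2K\mathbf 1_G(x)+2K\frac{|x-x'|^2}{\delta^2}+\mathbf 1_H(x)\frac{|x-x'|}D .$$
Integrating against an optimal coupling of $\mu$ and $\nu_t$ gives
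$$c\Delta\le2K\mu(G)+2K\delta^{-2}\,\mathcal W_2^2(\nu_t,\mu)+D^{-1}\mu(H)^{1/2}\,\mathcal W_2(\nu_t,\mu).$$
For $C_0$ large, (c) lets us absorb the first term on the right. $\square$

## 5 Slowly converging diffusions

Fix $p>0$ and $0<\varepsilon<1\wedge p$, and set
$$q=2+p+\varepsilon,\quad\gamma=2+2p,\quad\beta=\frac{q-1}2,\quad\beta_1=\frac{1+p+\varepsilon/2}2,\quad\lambda=\frac{\varepsilon(2+p)}2 .$$
The number $q$ will be the tail index of $\mu$. The larger number $\gamma$ will control the tail of $\mu$ inside the gaps.

### 5.1 One cell

The following dynamics pushes mass towards the ends of an interval while remaining compatible with confluence.

**Lemma 5.1.** *There are Lipschitz functions $s_1,s_2$ and a $C^2$ function $g$ on $\mathbb R$, all vanishing outside $(0,1)$, with $g>0$ on $(0,1)$, such that:*

*(a) $-2(\beta+\beta_1s_1')+(1+s_1')^2+(s_2')^2=-\lambda$ on $(0,1)$;*

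*(b) $y^\gamma g(w)$ is an eigenfunction, with eigenvalue $-\lambda$, of the generator of*
$$dY=Y(dW-\beta\,dt),\qquad dw=s_1(w)\big(dW-(1+\beta_1)dt\big)+s_2(w)\,dW', \tag{5.1}$$
*where $Y>0$ and $W,W'$ are independent real Brownian motions;*

*(c) $|s_1g'|\le Cg$ and $|g''|\le Cg^{1-2/\gamma}$.*

**Proof.** Let $\kappa=1+p-\varepsilon/2>p$. Let $h:\mathbb R\to(0,1)$ be the increasing bijection with $h'(\xi)$ proportional to $(1+\xi^2)^{-\kappa/(2p)}$. At $w=h(\xi)$, define
$$s_1=p\,\xi h'(\xi),\qquad s_2=p\,h'(\xi),\qquad g=(1+\xi^2)^{-\kappa/p}.$$
These functions tend to $0$ at both ends of $(0,1)$. With $x=\xi^2/(1+\xi^2)$, the derivatives in $w$ are
$$s_1'=p-\kappa x,\qquad s_2'=-\frac{\kappa\xi}{1+\xi^2},\qquad(s_2')^2=\kappa^2x(1-x),$$
and they are bounded. The left side of (a) equals $-\lambda+\kappa(2\kappa+\varepsilon-2-2p)x=-\lambda$.

In the variable $\xi$, the second equation in (5.1) reads
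$$d\xi=\tfrac12p(p-q)\xi\,dt+p\,\xi\,dW+p\,dW'.$$
Consequently the generator multiplies $y^\gamma(1+\xi^2)^{-\kappa/p}$ by
$$\tfrac12(1-x)\big[\gamma(\gamma-q)-2\kappa p\big]+\tfrac12x\big[(\gamma-2\kappa)(\gamma-2\kappa-q)\big].$$
Since $2\kappa=\gamma-\varepsilon$, both brackets equal $-2\lambda$. This proves (b).

Finally, $s_1g'=-2\kappa xg$. The function $g$ is a multiple of $s_2^2$, and
$$(s_2^2)''=2(s_2')^2+2p\,\partial_\xi s_2'=O\big((1+\xi^2)^{-1}\big)=O(g^{p/\kappa}).$$
Hence $g\in C^2(\mathbb R)$, and (c) follows from $p/\kappa\ge1-2/\gamma$. $\square$

### 5.2 The equation

Choose disjoint intervals $I_k\subset(0,1)$, $k\ge1$, of lengths $\ell_k=1/(2k^2)$. Divide $I_k$ into $2^{k^5}$ cells of equal length $r_k$, whose endpoints we call *grid points*. On a cell $[u_0,u_0+r_k]$, put
$$S^k_i(u)=r_k\,s_i\Big(\frac{u-u_0}{r_k}\Big),\qquad g_k(u)=g\Big(\frac{u-u_0}{r_k}\Big).$$
These functions are set to zero outside $I_k$.

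A parameter $\iota\in\{0,1\}$ distinguishes the degenerate example from the elliptic one.

- If $\iota=0$, let $\sigma_0(y)=(3-y)^+\wedge1$.
- If $\iota=1$, let $\sigma_0\equiv1$.

Put $\varrho(y)=y\vee1$, $\Lambda_k=3r_k^{-\iota}$ and $\chi_k(y)=(y/\Lambda_k-1)^+\wedge1$. Define
$$F_i(y,z)=y\sum_k\chi_k(y)\,S_i^k(z/y),$$
with $F_i=0$ for $y\le3$.

Let $m=d-1$. With independent real Brownian motions $W,W'_l,W''_l$, define $X=(Y,Z_1,\dots,Z_m)$ by
$$\begin{aligned}dY&=-\beta Y\,dt+\varrho(Y)\,dW,\\ dZ_l&=-\big(\beta Z_l+\beta_1F_1(Y,Z_l)\big)dt+\big((Z_l^+\wedge\varrho(Y))+F_1(Y,Z_l)\big)dW\\&\qquad+F_2(Y,Z_l)\,dW_l'+\sigma_0(Y)\,dW_l''.\end{aligned}\tag{5.2}$$
Put $U=Z/Y$. While $\varrho(Y)=Y$ and $U_l\in I_k$, Itô's formula gives
$$dU_l=\chi_k(Y)\Big(S_1^k(U_l)\big(dW-(1+\beta_1)dt\big)+S_2^k(U_l)\,dW_l'\Big)+\frac{\sigma_0(Y)}Y\,dW_l''. \tag{5.3}$$

**Lemma 5.2.** *After multiplying the first coordinate by a large constant, (5.2) satisfies $(H_L)$ and $(H_C)$. It is uniformly elliptic if $\iota=1$. Its invariant distribution has all moments of order less than $q$, and $\mu(y\ge R)=cR^{-q}$ for $R\ge1$.*

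**Proof.** The terms of $F_i$ are nonzero on disjoint sets. They are uniformly Lipschitz, because $|y\chi_k'(y)|\le2$ and $0\le z/y\le1$ on their supports. This gives $(H_L)$.

For fixed $y$, let $b(z)$ and $\sigma(z)$ be the drift and the diffusion row of $Z_l$. Where no cell is active, $2b'+|\sigma'|^2\le1-2\beta<0$. In a cell,
$$2b'+|\sigma'|^2=-2(\beta+\beta_1\chi_ks_1')+(1+\chi_ks_1')^2+(\chi_ks_2')^2 .$$
This is convex in $\chi_k\in[0,1]$, with values $1-2\beta$ and $-\lambda$ at the endpoints. Thus $2b'+|\sigma'|^2\le-\alpha_0$ a.e., for some $\alpha_0>0$. By the Cauchy–Schwarz inequality, $(H_C)$ holds for pairs of points with the same $y$.

For general pairs, the $Z$-equations therefore contribute at most $-\frac{\alpha_0}2|z-z'|^2+C|y-y'|^2$ to the left side of $(H_C)$. The equation for $AY$ contributes at most $-A^2(2\beta-1)|y-y'|^2$. Taking $A$ large gives $(H_C)$.

Since $\varrho\ge1$, we have
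$$|\Sigma^\top(v_0,v)|^2\ge\big(v_0+(e\,|\,v)\big)^2+\sigma_0(y)^2|v|^2$$
for a bounded vector $e=e(y,z)$. So $\Sigma\Sigma^\top$ is invertible on $\{y<3\}$, and it is uniformly elliptic on $\mathbb R^d$ if $\iota=1$.

The invariant density of $Y$ is $cy^{-q-1}$ on $[1,\infty)$ and is Gaussian on $(-\infty,1]$. Apart from the drift $-\beta Z_l$, the coefficients of $Z_l$ are bounded by $C\varrho(Y)$. The moments of $Z_l$ follow by variation of constants and the Burkholder–Davis–Gundy inequality. $\square$

The rescaling changes distances only by a bounded factor, so we keep the coordinates $(y,z)$. We write $r=r_k$, and $o(1)$ refers to $k\to\infty$. Let $I_k'$ be the middle half of $I_k$. The next lemma shows that the mass is spread over many cells.

**Lemma 5.3.** *Let $T\asymp k^5$ and $M\ge r^C$. Let $E$ be an event determined by $(Y_s)_{s\le T}$, on which*
$$\varrho(Y_s)=Y_s\ \text{ for all }s\le T,\qquad\int_0^T\sigma_0(Y_s)^2Y_s^{-2}ds\le1 .$$
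*Assume that $\mathbb P(E\mid Y_0=y)\ge r^{o(1)}M$, uniformly in $y\in[\frac32,2]$. Then, uniformly over cubes $Q\subset(I_k')^m$ of side $4rT^2$, the stationary solution satisfies*
$$\mathbb P(E\cap\{U_T\in Q\})\ge r^{m+o(1)}M .$$

**Proof.** We use the following result of [3, Section 2]. Suppose that, on a connected open set, $\Sigma\Sigma^\top$ is locally Lipschitz and invertible and $B$ is locally bounded. Then an invariant distribution has a continuous density on that set, which is either positive or identically zero.

Apply this on $\{y<3\}$. Up to a constant factor in the probability, we may then take $Y_0$ and $U_0$ independent and uniform on $[\frac32,2]$ and $[0,1]^m$.

Let $N_s=\int_0^s\sigma_0(Y)\varrho(Y)^{-1}dW''$. Given $Y$, this is a time-changed Brownian motion, whose clock at time $T$ is at most $1$ on $E$. So on $E$, the event
$$E'=\Big\{\sup_{s\le T}|N_s|\le\ell_k/20\Big\}$$
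has conditional probability at least $ce^{-Ck^4}=r^{o(1)}$.

Let $Q'$ be the cube concentric with $Q$ and of half its side, and let $E''=\{U_0+N_T\in Q'\}$. Since $U_0$ is independent of $(Y,N)$,
$$\mathbb P(E\cap E'\cap E'')\ge r^{m+o(1)}M.$$

Consider $U-U_0-N$ until $Y$ leaves $\{\varrho(y)=y\}$ or $U$ leaves $I_k^m$. By (5.3), it is an Itô process with coefficients bounded by $Cr$. By the exponential martingale inequality, its norm exceeds $rT^2$ before time $T$ with probability at most $Ce^{-cT^3}$. This is smaller than any power of $r$.

On the rest of $E\cap E'\cap E''$, the process $U$ stays within $\ell_k/10+rT^2<\ell_k/4$ of $(I_k')^m$. Hence it does not leave $I_k^m$, and $U_T\in Q$. $\square$

### 5.3 Proof of Theorem 1.2

Take $p=a$, so that $(H_a)$ holds by Lemma 5.2. Set
$$\Lambda=\Lambda_k,\qquad R=\Lambda\,r^{-2/(a-\varepsilon)},\qquad M=R^{-q},\qquad H=\{R/4\le y\le4R\}.$$
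Then $\mu(H)\le CM$. Let $G$ be the set of points of $H$ for which some $z_l/y$ lies in $I_k$ at distance at least $r/4$ from the grid.

Step 1 (*The gaps are nearly empty*). Let $\psi_0$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put
$$\Phi=\psi_0(y/\Lambda)\,y^\gamma g_k(z_l/y).$$
For $y\ge3\Lambda$, (5.3), Lemma 5.1 and Young's inequality give
$$\mathcal L\Phi=-\lambda\Phi+\tfrac\iota2\,y^{\gamma-2}g_k''(z_l/y)\le-\lambda\Phi+C\iota\, r^{-2}\Phi^{1-2/\gamma}\le-\tfrac\lambda2\Phi+C\Lambda^\gamma .$$
For $2\Lambda\le y\le3\Lambda$ and $z_l/y\in I_k$, the pair $(Y/\Lambda,U_l/r)$ has bounded coefficients. Thus $\Phi+|\mathcal L\Phi|\le C\Lambda^\gamma$ there. Altogether,
$$\mathcal L\Phi\le-\tfrac\lambda2\Phi+C\Lambda^\gamma\mathbf 1_{\{y\ge\Lambda\}},$$
and Lemma 2.2 gives $\mu(\Phi)\le C\Lambda^{\gamma-q}$. We have $g\ge c$ on $[\frac14,\frac34]$ and $\gamma-q=a-\varepsilon$. Summing over $l$, we get for large $k$
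$$\mu(G)\le CR^{-\gamma}\Lambda^{\gamma-q}=Cr^2M. \tag{5.4}$$

Step 2 (*Reaching level $R$*). Let $T=\frac2q\log R$ and
$$E=\{Y_s\ge e^{qs/4}\text{ for all }s\le T,\ \ R\le Y_T\le2R\}.$$
On $E$ we have $Y_s=Y_0e^{W_s-qs/2}$ and $\int_0^TY_s^{-2}ds\le2/q\le1$.

Change the measure with the density $e^{qW_T-q^2T/2}$, which is at most $(2R)^q$ on $E$. Then $\widetilde W_s=W_s-qs$ is a Brownian motion, and $E$ becomes
$$\widetilde W_s\ge-\log Y_0-qs/4\ \text{ for } s\le T,\qquad\widetilde W_T+\log Y_0\in[0,\log2].$$
For $Y_0\in[\frac32,2]$, the endpoint condition has probability at least $cT^{-1/2}$. Given such an endpoint, the Brownian bridge crosses the line with probability at most $Y_0^{-q/2}\le\frac23$. So $\mathbb P(E\mid Y_0)\ge cT^{-1/2}M$. By Lemma 5.3 and stationarity, each cube $Q$ of that lemma satisfies
$$\mu(R\le y\le2R,\ z/y\in Q)\ge r^{m+o(1)}M. \tag{5.5}$$

Step 3 (*Test functions*). Take $\psi\in C_c^\infty((\frac12,3))$ with $|\psi'|\ge1$ on $[1,2]$. Take $\omega\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ on $[-\frac13,\frac13]$. For an $m$-tuple $u$ of interior grid points of $I_k$, put
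$$\varphi_u(y,z)=\psi(y/R)\prod_{l=1}^m\omega\Big(\frac{z_l/y-u_l}r\Big).$$
These functions have disjoint supports. On the supports, the coefficients of $(Y/R,U/r)$ are bounded and Lipschitz in these variables, uniformly in $k$. Hence $\varphi_u$, $f_u$ and $\Gamma_u$ are uniformly bounded, and $[\Gamma_u]_{\rm Lip}\le C/r$.

We check condition (b) of Proposition 4.1 with $\delta=crR$ and $D=cR$, for a small $c$. Let $x=(y,z)\notin G$ and $|x-x'|\le\delta$, and suppose that $f_u(x)$ or $f_u(x')$ is nonzero. Then $x\in H$ and $|z_l/y-u_l|\le\frac7{12}r$ for every $l$. Since $x\notin G$, these distances are in fact less than $r/4$, which determines $u$. Near both $x$ and $x'$ we then have $\varphi_u=\psi(y/R)$. As $\mathcal L[\psi(y/R)]$ is $C/R$-Lipschitz, (b) follows.

Choose $r^{-m+o(1)}$ cubes as in (5.5), at mutual distance at least $r$. By (5.4), at least half of them still satisfy (5.5) after $G$ is removed. Each remaining point has $z/y$ within $r/4$ of a grid tuple $u$ in every coordinate, and $\Gamma_u\ge1$ at such a point. Each cube involves $O(T^{2m})$ tuples, and distinct cubes involve distinct tuples. Keeping the heaviest tuple of each good cube, we obtain a family with
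$$N=r^{-m+o(1)},\qquad m_*=r^{m+o(1)}M. \tag{5.6}$$

Step 4 (*Choice of the scale*). Put $t_k=r^{-m-4+\varepsilon}/M$. Since $\log r_{k+1}/\log r_k\to1$, every $t\in[t_k,t_{k+1}]$ satisfies $t=t_kr^{o(1)}$. For such $t$,
$$tm_*=r^{-4+\varepsilon+o(1)},\qquad\Delta=r^{2-\varepsilon/2+o(1)}M .$$
Together with (5.4), this shows that Proposition 4.1 applies for large $k$. With probability at least $c_0$,
$$\mathcal W_2^2(\nu_t,\mu)\ge cR^2Mr^4 .$$
Now $R\asymp r^{-b}$ with $b=\iota+\frac2{a-\varepsilon}$. So the convergence is no faster than $t^{-\zeta'}$ for every $\zeta'$ larger than
$$\frac{4+b(q-2)}{2(d+3-\varepsilon+bq)} .$$
As $\varepsilon\to0$, this quantity tends to
$$\frac{6+\iota a}{2\big(d+5+4/a+\iota(a+2)\big)},$$
which is the second term in the definition of $\zeta_\iota$.

Step 5 (*Tails*). Since $\sup_{s\le1}|Y_s|\in L^{2+a}$, a union bound shows that $Y$ stays below $R'=Ct^{1/(2+a)}$ on $[0,t]$ with probability at least $\frac12$. On that event,
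$$\mathcal W_2^2(\nu_t,\mu)\ge R'^2\mu(y\ge2R')=c\,t^{-(a+\varepsilon)/(2+a)} .$$
As $\varepsilon\to0$, this gives the first term in $\zeta_\iota$. It remains to choose $\varepsilon$ small enough in terms of $\eta$. $\square$

## 6 A bounded diffusion coefficient

In Section 5, a large value of $Y$ indicates that the cell dynamics has been acting for a long time. We now let an additional coordinate record this instead.

**Proof of Theorem 1.4.** Step 1 (*The equation*). Take $m=1$, $\iota=0$, $\varepsilon=\frac12$ and $p$ large. We make three changes in (5.2).

- Replace $\beta$ by $\beta+q/2$ in both equations.
- Take $\varrho(y)=(y\vee1)\wedge21$.
- Replace every $\chi_k$ by one Lipschitz function with values in $[0,1]$, equal to $1$ on $[4,20]$ and to $0$ outside $(3,21)$.

Add a third coordinate
$$dV=(n(Y)-V)\,dt,$$
where $n$ is Lipschitz with values in $[0,1]$, equal to $0$ on $[7,17]$ and to $1$ outside $(6,18)$. The set $\{0\le v\le1\}$ is invariant and carries $\mu$.

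Now $\Sigma$ is bounded, and $(H_L)$ and $(H_C)$ follow as in Lemma 5.2. Equation (5.3) is unchanged, so Lemma 5.3 holds for the autonomous pair $(Y,Z)$ with the same proof.

The extra drift multiplies a function of $(y,z)$ that is homogeneous of degree $j$ by $-jq/2$. For $4\le y\le20$ we therefore have
$$\mathcal L\,y^q=-\frac{q^2}2\,y^q,\qquad\mathcal L\big(y^\gamma g_k(z/y)\big)=-\Big(\frac{\gamma q}2+\lambda\Big)y^\gamma g_k(z/y). \tag{6.1}$$

Step 2 (*Upper bounds on masses*). Let $F$ be one of the two functions in (6.1), with eigenvalue $-\lambda_F$, and let $0<K<\lambda_F$. Take $\psi_1\in C_c^\infty((5,19))$ with values in $[0,1]$, equal to $1$ on $[6,18]$. For $T\ge0$, put
$$\xi=(v+e^{-T})^{-1},\qquad\Phi=\psi_1(y)^{2K+2}F\,\xi^K .$$
On $\{0\le v\le1\}$ we have $\mathcal L\xi^K\le K(1-n(y)\xi)\xi^K$. Derivatives of $\psi_1$ occur only where $n=1$. The cross term between $\psi_1$ and $F$ is controlled by $|s_1g'|\le Cg$. Hence
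$$\mathcal L\Phi\le-(\lambda_F-K)\Phi+\mathbf 1_{\{n=1\}}F\big(C(\psi_1^2\xi)^K-K(\psi_1^2\xi)^{K+1}\big)\le-(\lambda_F-K)\Phi+C .$$
Lemma 2.2, applied on the invariant set $\{0\le v\le1\}$, gives $\mu(\Phi)\le C$ uniformly in $T$ and $k$.

Let $H=\{6\le y\le18,\ |v|\le5e^{-T}\}$, and define $G\subset H$ as in Section 5.3. Taking $K=\frac{q^2}2-1$ for the first function and $K=\frac{\gamma q}2$ for the second, we obtain
$$\mu(H)\le Ce^{-(q^2/2-1)T},\qquad\mu(G)\le Ce^{-\gamma qT/2}.$$
Define $T$ and $M$ by
$$\Big(\frac{q(\gamma-q)}2-11\Big)T=2\log\frac1r,\qquad M=e^{-(q^2/2+11)T}.$$
Then $\mu(G)\le Cr^2M$ and $\mu(H)\le Ce^{12T}M$.

Step 3 (*Lower bounds on masses*). Let $E$ be the event that $1\le Y\le16$ on $[0,1]$ and $8\le Y\le16$ on $[1,T]$. In this range, $\log Y$ is a Brownian motion with drift $-q$. The principal Dirichlet eigenvalue of $-\frac12\partial^2$ on an interval of length $\log2$ is $\pi^2/(2\log^22)<11$. By Girsanov's theorem, $\mathbb P(E\mid Y_0)\ge cM$ for $Y_0\in[\frac32,2]$.

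On $E$ we have $\sigma_0(Y)=n(Y)=0$ after time $1$. So Lemma 5.3 applies, and $V_T\le3e^{-T}$ on $E$. For the intervals $Q$ of that lemma,
$$\mu(8\le y\le16,\ 0\le v\le3e^{-T},\ z/y\in Q)\ge r^{1+o(1)}M .$$

Step 4 (*Conclusion*). Take $\psi\in C_c^\infty((7,17))$ with $|\psi'|\ge1$ on $[8,16]$, and $\tilde\psi\in C_c^\infty((-4,4))$ equal to $1$ on $[-3,3]$. Use the test functions
$$\varphi_u=\psi(y)\,\tilde\psi(e^Tv)\,\omega\Big(\frac{z/y-u}r\Big).$$
Since $n=0$ on their supports, $\varphi_u$, $f_u$ and $\Gamma_u$ are uniformly bounded. The function $\mathcal L[\psi(y)\tilde\psi(e^Tv)]$ is $Ce^T$-Lipschitz, and $r\le e^{-T}$ for large $p$. The argument of Step 3 in Section 5.3 gives $[\Gamma_u]_{\rm Lip}\le C/r$, condition (b) with $\delta=cr$ and $D=ce^{-T}$, and a family satisfying (5.6) with $m=1$.

Put $t_k=r^{-5+1/p}/M$. For $t\in[t_k,t_{k+1}]$ we have $tm_*=r^{-4+1/p+o(1)}$ and $\Delta=r^{2-1/(2p)+o(1)}M$. By Proposition 4.1, with probability at least $c_0$,
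$$\mathcal W_2^2(\nu_t,\mu)\ge c\,e^{-14T}Mr^4 .$$
Finally, $M=r^{2+O(1/p)}$ and $e^{-T}=r^{O(1/p^2)}$. The lower bound is thus $c\,r^{6+O(1/p)}$, at times $t=r^{-7+O(1/p)+o(1)}$. Taking $p$ large proves the theorem. $\square$

## A Appendix

### A.1 Proof of Lemma 2.1

Put $b=|B(z)|$ and $\sigma=\|\Sigma(z)\|_F$. By $(H_C)$, $b\ge\alpha|z|/2$. Since $\tau\le1$, we may assume that $\varepsilon\le c_1b$ for a small constant $c_1$. For $x\in A$ and $s\le1$, the inequalities of Doob and Gronwall give
$$\Big\|\sup_{u\le s}|X_u^x-z|\Big\|_2\le C(\varepsilon+bs+\sigma\sqrt s), \tag{A.1}$$
and consequently
$$\Big\|\sup_{u\le s}|X^x_u-x-uB(z)|\Big\|_2\le C\sqrt s\,(\sigma+\varepsilon+bs). \tag{A.2}$$

Step 1 (*Returns*). Let $4\varepsilon/b\le s\le\frac12$. If $X^x_u\in A$ for some $u\in[s,2s]$, then $|X_u^x-x-uB(z)|\ge bs/2$. By (A.2), this has probability at most $C(\sigma^2/(b^2s)+s)$.

Let $s_0=K\max\{\varepsilon/b,\ \sigma^2/b^2\}$, where $K$ is a large integer. Summing over $s=2^js_0\le1/K$, we see that $X^x$ visits $A$ during $[s_0,1/K]$ with probability at most $C/K\le\frac12$. By the strong Markov property, the expected time spent in $A$ before time $1/K$, from any starting point, is at most $2\tau'$, where
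$$\tau'=\sup_{x\in A}\mathbb E\int_0^{s_0\wedge1}\mathbf 1_A(X^x_u)\,du .$$
Hence $\tau(A)\le2K\tau'$.

Step 2 (*Short times*). If $\sigma^2\le\varepsilon b$, then $\tau'\le s_0=K\varepsilon/b$.

Otherwise $\sigma^2>\varepsilon b\ge\varepsilon^2/c_1$. For $c_1$ small, some row of $\Sigma$, say the $i$-th, has norm at least $\sigma/(2\sqrt d)$ throughout $A$. Take a convex $C^2$ function $\phi$ with $\phi''\ge1$ on $[-\varepsilon,\varepsilon]$ and $|\phi'|\le2\varepsilon$. Itô's formula for $\phi(X^{x,i}-z^i)$, together with (A.1), gives
$$\sigma^2\tau'\le C\varepsilon(\varepsilon+bs_0+\sigma\sqrt{s_0})\le C\varepsilon\sigma^2/b .$$
In both cases $\tau(A)\le C\varepsilon/b\le C\varepsilon/|z|$. $\square$

### A.2 Proof of Lemma 2.2

Itô's formula, localisation and Fatou's lemma give
$$P_t\Phi\le e^{-ct}\Phi+\int_0^te^{-c(t-s)}P_s\phi\,ds.$$
By invariance and Jensen's inequality, for every $n$,
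$$\mu(\Phi\wedge n)\le\mu\big((P_t\Phi)\wedge n\big)\le\mu\big((e^{-ct}\Phi)\wedge n\big)+\mu(\phi)/c .$$
Let $t\to\infty$, and then $n\to\infty$. $\square$
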